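# Global complexity of the BFGS method on self-concordant functions, with an application to a hybrid proximal-barrier algorithm

Claude

*Autonomous unpublished manuscript*

We prove that the classical BFGS method, with arbitrary Wolfe step sizes, minimizes any standard self-concordant function of $n$ variables that is bounded below, to accuracy $\varepsilon$, in $O(n\log^4(2n)(1+\Delta)+E_0+\log(1/\varepsilon))$ iterations. Here $\Delta$ is the initial optimality gap and $E_0$ is a log-determinant discrepancy between the initial matrix and the initial Hessian. The hidden constant depends only on the Wolfe parameters. For logarithmic barriers of polyhedra, $n$ can be replaced by $\sqrt n$. In general, no method that moves in the span of its gradients admits such a bound with a factor $o(n/\log n)$. As an application, we bound the total number of inner iterations of a diagonal hybrid projection-proximal point algorithm for linear minimization over a bounded set with a self-concordant barrier. For a centred starting point, an explicit parameter schedule and a safeguarded stopping rule, this number is polynomial in $n$, the barrier parameter, and the logarithms of the inverse accuracy and of the aspect ratio of the set.

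Key words: BFGS method; self-concordance; barrier method; hybrid proximal algorithm; global complexity

MSC2020 Subject Classification: Primary: 90C53, 90C25; Secondary: 90C51, 90C60

---

**1. Introduction** We work in $\mathbb R^n$, in exact arithmetic, with the usual scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a positive definite matrix $A$ we write $\|h\|_A=\langle Ah,h\rangle^{1/2}$. Let $\Omega$ be open and convex, and let $\phi\in C^3(\Omega)$ tend to $\infty$ at the boundary of $\Omega$ and have a positive definite Hessian $A(w)=\nabla^2\phi(w)$. Put $\|h\|_w=\|h\|_{A(w)}$. We call $\phi$ *self-concordant* if $|D^3\phi(w)[h,h,h]|\le2\|h\|_w^3$ for all $w$ and $h$.

Fix $0<c_1<c_2<1$. Starting from $w_0\in\Omega$ and a symmetric matrix $B_0\succ0$, the BFGS method repeats the following steps as long as $g_j:=\nabla\phi(w_j)\neq0$.

- **Line search.** Set $s_j=-\alpha_jB_j^{-1}g_j$ and $w_{j+1}=w_j+s_j$, where $\alpha_j>0$ is any number such that $w_{j+1}\in\Omega$ and
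$$\phi(w_{j+1})\le\phi(w_j)+c_1\langle g_j,s_j\rangle,\qquad \langle g_{j+1},s_j\rangle\ge c_2\langle g_j,s_j\rangle. \tag{1}$$
- **Update.** With $y_j=g_{j+1}-g_j$, set
$$B_{j+1}=B_j-\frac{B_js_js_j^TB_j}{\langle B_js_j,s_j\rangle}+\frac{y_jy_j^T}{\langle y_j,s_j\rangle}. \tag{2}$$

Our motivation is a question of Alvarez, Carrasco and Pichard [1]. They couple the hybrid method of Solodov and Svaiter [17] with a sequence $(f_k)$ of convex approximations of the objective. Given $x^k$, their algorithm finds $z^k$ and
$$g^k\in\rho_k\,\partial_{\delta_k}f_k\big(z^k/\rho_k+(1-1/\rho_k)x^k\big) \tag{3}$$
that pass the relative error test
$$\|(z^k-x^k)/\lambda_k+g^k\|^2\le\sigma^2\big(\|z^k-x^k\|^2/\lambda_k^2+\|g^k\|^2\big). \tag{4}$$
It then sets $x^{k+1}=x^k$ if $g^k=0$, and otherwise
$$x^{k+1}=x^k-\frac{\langle g^k,x^k-z^k\rangle}{\|g^k\|^2}\,g^k. \tag{5}$$
Here $\partial_\delta$ is the $\delta$-subdifferential, $\sigma<1$, $0<R_1\le\rho_k\le R_2<2$ and $\sum\lambda_k\delta_k<\infty$. For smooth data they suggest reaching (4) by a standard method such as BFGS, and they leave open how many inner iterations this takes in total [1, §2]. The obstacle goes back to the classical barrier methods [4]: the functions $f_k$ become arbitrarily ill-conditioned.

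For Newton's method, self-concordance removes this obstacle [13]. The global theory of BFGS has had no counterpart. Powell [14] proved convergence for convex functions, and Byrd and Nocedal [2] introduced the trace-determinant potential used in most later work. Explicit rates are known locally [16] and globally [8, 15]. The global ones depend on Lipschitz constants or condition numbers, and so do the results of [5] for self-concordant functions. On a sublevel set of height $\Delta$, the condition number can be exponential in $\Delta$ in every linear coordinate system, as $w-\log w$ shows. The closest result we know is the affine-invariant analysis of Jin and Mokhtari [9]. It assumes strong self-concordance in the sense of [16], which forces the Hessian to be Lipschitz continuous and so excludes barriers.

Polynomial bounds do exist for other quasi-Newton schemes. Gondzio and Sobral [6] alternate quasi-Newton steps with Newton steps. Vladu [18], building on Dunagan and Harvey [3], designs a special preconditioner update that uses only gradients. It follows the central path in very short steps, for barriers whose third derivative is bounded in Frobenius norm.

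We show that (1)-(2) needs no modification, restart or proximity condition. If $\phi$ is self-concordant and bounded below, and $\Delta=\phi(w_0)-\min\phi$, then accuracy $\varepsilon$ is reached within
$$O\big(\kappa\log^4(2\kappa)\,(1+\Delta)+E_0+\log(1/\varepsilon)\big) \tag{6}$$
iterations. One can always take $\kappa=n$, and $\kappa=\sqrt n$ for logarithmic barriers of polyhedra. The term $E_0$ vanishes if $B_0=A(w_0)$, and is at most $\frac n2\log R$ if $R^{-1}A(w_0)\preceq B_0\preceq RA(w_0)$.

The proof has two ingredients. The first is a potential that decreases by a fixed amount at every BFGS step along which the Hessian is nearly constant. Its matrix part is the logarithm of the eccentricity of [3], whose behaviour under a changing Hessian was exploited in [18]. The second is a displacement estimate: a run of BFGS steps that decreases $\phi$ only slightly travels hardly farther than it would if the steps were orthogonal.

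Section 2 collects the tools. In §3 we analyse one step and obtain a first polynomial bound. In §4 we prove the displacement estimate, the bound (6) and a lower bound. In §5 we answer the question of [1] for self-concordant barriers, under the assumptions stated there.

**2. Preliminaries** Until §5, $\phi$ is self-concordant and bounded below, and $C$ denotes positive constants that depend only on $c_1,c_2$. Set
$$D(w',w)=\phi(w')-\phi(w)-\langle\nabla\phi(w),w'-w\rangle,\qquad \chi(w)=\|\nabla\phi(w)\|_{A(w)^{-1}}.$$
We use the following standard facts [12, §4.1], in which $w\in\Omega$ and $r=\|w'-w\|_w$.

(S1) $|D^3\phi(w)[h_1,h_2,h_3]|\le2\|h_1\|_w\|h_2\|_w\|h_3\|_w$.

(S2) If $r<1$, then $w'\in\Omega$ and $(1-r)^2A(w)\preceq A(w')\preceq(1-r)^{-2}A(w)$. If $r\le1/2$, then $D(w',w)\le r^2$.

(S3) If $w'\in\Omega$, then $D(w',w)\ge r-\log(1+r)$ and $\langle\nabla\phi(w')-\nabla\phi(w),w'-w\rangle\ge r^2/(1+r)$.

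(S4) The minimum of $\phi$ is attained, and $\chi(w)-\log(1+\chi(w))\le\phi(w)-\min\phi$. If $\chi(w)\le1/2$, then $\phi(w)-\min\phi\le\chi(w)^2$.

Let $\|\cdot\|_1$ be the trace norm. We fix $\kappa\ge1$ such that
$$\big\|A(w)^{-1/2}D^3\phi(w)[h]\,A(w)^{-1/2}\big\|_1\le2\kappa\|h\|_w\quad\text{for all }w,h. \tag{7}$$
By (S1), $\kappa=n$ is always admissible. Adding a convex quadratic function to $\phi$ preserves (7), because it increases $A(w)$ and leaves $D^3\phi$ unchanged.

EXAMPLE 2.1 *Logarithmic barrier.* Let $\phi$ be a convex quadratic function plus $-\sum_{i=1}^m\log(b_i-\langle a_i,w\rangle)$. Choose coordinates in which $A(w)=I$, and let $v_i$ be the gradient of the $i$-th logarithmic term. Then $\sum v_iv_i^T\preceq I$ and $D^3\phi(w)[h]=2\sum\langle v_i,h\rangle v_iv_i^T$. The trace norm of this matrix is at most $2\|h\|(\sum\|v_i\|^4)^{1/2}\le2\sqrt n\|h\|$. Thus $\kappa=\sqrt n$ is admissible for every $m$. □

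For $w,w'\in\Omega$, let $\ell(w,w')=\int_0^1\|w'-w\|_{w+t(w'-w)}\,dt$.

LEMMA 2.1 *Let $\ell=\ell(w,w')$ and $D=D(w',w)$. Then:*

(*i*) *$e^{-2\ell}A(w)\preceq A(z)\preceq e^{2\ell}A(w)$ for all $z\in[w,w']$.*

(*ii*) *$\ell\le D+\sqrt{2D}$.*

Proof. Part (i) follows by integrating (S1) along the segment. For (ii), put $\psi(t)=\phi(w+t(w'-w))$, $\omega=\sqrt{\psi''}$ and $\ell(t)=\int_0^t\omega$. Since $|\omega'|\le\omega^2$, we have $\omega(u)\ge\omega(t)e^{\ell(u)-\ell(t)}$ for $u\le t$. Hence
$$\psi'(t)-\psi'(0)=\int_0^t\omega^2\ge\omega(t)\big(1-e^{-\ell(t)}\big).$$
Another integration gives $D\ge\ell-1+e^{-\ell}\ge\ell^2/(2+\ell)$, which implies (ii). □

Write $p_j=-\langle g_j,s_j\rangle>0$ and $\ell_j=\ell(w_j,w_{j+1})$. Convexity, (1) and Lemma 2.1 give
$$c_1p_j\le\phi(w_j)-\phi(w_{j+1})\le p_j,\qquad \sum_jp_j\le\Delta/c_1,\qquad \ell_j\le p_j+\sqrt{2p_j}, \tag{8}$$
$$D(w_{j+1},w_j)\le(1-c_1)p_j,\qquad \langle y_j,s_j\rangle\ge(1-c_2)p_j. \tag{9}$$
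In particular, every $B_j$ is positive definite.

For $A,B\succ0$, let $t_1,\dots,t_n$ be the eigenvalues of $A^{-1}B$, and define
$$E(B;A)=\log\det\frac{A+B}2-\frac12\log\det A-\frac12\log\det B=\sum_{i=1}^n\log\frac{1+t_i}{2\sqrt{t_i}}.$$
The $i$-th term lies between $0$ and $\frac12|\log t_i|$. Our potential is
$$\Phi(g,B;A)=\log\|g\|^2_{(A+B)^{-1}}+\Lambda E(B;A),$$
with $\log0=-\infty$. The constant $\Lambda\ge2$ will be fixed in Lemma 3.1. We abbreviate $E_j=E(B_j;A(w_j))$ and $\Phi_j=\Phi(g_j,B_j;A(w_j))$. These quantities, like the method itself, are invariant under linear changes of variables.

LEMMA 2.2 (*i*) *$\log(\chi(w_j)^2/4)\le\Phi_j\le\log\chi(w_j)^2+\Lambda E_j$.*

(*ii*) *Replacing $A(w)$ by $A(w')$ changes $E(B;\cdot)$ by at most $\kappa\,\ell(w,w')$, and $\Phi(g,B;\cdot)$ by at most $(2+\Lambda\kappa)\,\ell(w,w')$.*

Proof. (i) The upper bound is clear. The lower bound follows from $1+t_i\le(1+t_i)^2/t_i\le4e^{2E_j}$.

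(ii) The derivative of $E(B;A)$ in a direction $\dot A$ is $\operatorname{tr}\big[((A+B)^{-1}-\frac12A^{-1})\dot A\big]$. In coordinates where $A=I$, the first factor has operator norm at most $1/2$. Apply (7) and integrate along $[w,w']$. The other term of $\Phi$ is controlled by Lemma 2.1(i). □

**3. A first general result on global complexity** The next lemma rests on an alternative. Either the update improves the matrix appreciably, or the matrix was already accurate along the step and the gradient contracts.

LEMMA 3.1 *There are $\Lambda\ge2$ and $a>0$, depending only on $c_1,c_2$, with the following property. If $A\succ0$, $\eta\ge0$ and $e^{-\eta}A\preceq A(z)\preceq e^\eta A$ for all $z\in[w_j,w_{j+1}]$, then:*

(*i*) *$E(B_{j+1};A)\le E(B_j;A)-\frac12|\log\alpha_j|+C(1+\eta)$.*

(*ii*) *$\Phi(g_{j+1},B_{j+1};A)\le\Phi(g_j,B_j;A)-a+C\eta$.*

Proof. We may assume $A=I$. We drop the index $j$ and write $+$ for $j+1$. Then $y=Js$, where $J$ is the mean Hessian on the segment and $e^{-\eta}I\preceq J\preceq e^\eta I$. Set $H=I+B$, $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$ and
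$$\beta=\frac{\langle Bs,s\rangle}{\|s\|^2},\qquad \mu=\frac{\langle BH^{-1}s,s\rangle}{\langle Bs,s\rangle},\qquad r=-\log(2\mu\sqrt\beta).$$
Jensen's inequality for $t\mapsto t/(1+t)$ gives $\mu\le1/(1+\beta)$. Therefore $r\ge0$ and
$$\cosh(\tfrac12\log\beta)\le e^r,\qquad |\log\beta|\le2r+\log4,\qquad 1/\mu\le4e^{2r}. \tag{10}$$
Since $p=\beta\|s\|^2/\alpha$, the inequalities (9) yield
$$(1-c_2)e^{-\eta}\beta\le\alpha\le2(1-c_1)e^\eta\beta. \tag{11}$$

(i) Let $u=Bs/\langle Bs,s\rangle^{1/2}$ and $v=y/\langle y,s\rangle^{1/2}$, so that $H_+:=I+B_+=H-uu^T+vv^T$. We have $\|u\|_*^2=1-\mu$. Hence $H-uu^T$ has determinant $\mu\det H$ and dominates $\mu H$. It also dominates $I$, because $B-uu^T\succeq0$. As $\|v\|^2\le e^\eta$, we obtain $\det H_+\le2e^\eta\mu\det H$. Moreover,
$$\det B_+=\frac{\langle y,s\rangle}{\langle Bs,s\rangle}\det B\ge\frac{e^{-\eta}}\beta\det B.$$
Consequently,
$$E(B_+;I)\le E(B;I)-r+\tfrac32\eta. \tag{12}$$
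By (10) and (11), $|\log\alpha|\le2r+\eta+C$, and (i) follows.

(ii) Let $G=\|g\|_*^2$ and $G_+=\|g_+\|^2_{H_+^{-1}}$. We have
$$\alpha^2G=\|Bs\|_*^2=\beta(1-\mu)\|s\|^2\ge\frac{\beta^2}{1+\beta}\|s\|^2,$$
so (11) gives
$$\|s\|^2\le4(1+\beta)e^{2\eta}G. \tag{13}$$
Using $H_+\succeq\mu H$ and (10), we find
$$G_+\le\mu^{-1}\big(2G+2e^{2\eta}\|s\|^2\big)\le e^{6+4r+4\eta}G. \tag{14}$$

Suppose now that $r,\eta\le1$, and put $\iota=\sqrt r+\eta$. The first inequality in (10) gives $|\beta-1|\le C\sqrt r$. Since $(B-I)^2H^{-1}=H-4BH^{-1}$,
$$\|Bs-s\|_*^2=\big(1+\beta-2\sqrt\beta\,e^{-r}\big)\|s\|^2\le Cr\|s\|^2.$$
Also $\|y-s\|_*\le\|y-s\|\le C\eta\|s\|$. These estimates have two consequences. First, $\|u-v\|_*\le C\iota$, and since $\|u\|_*\le1$ we get $H_+\succeq(1-C\iota)H$. Second, $\|y-Bs\|_*\le C\iota\sqrt G$ by (13).

Now $g_+=(1-\alpha)g+(y-Bs)$, and (11) gives $|1-\alpha|\le\max\{c_2,1-2c_1\}+C\iota$. This maximum is less than $1$. Hence there are $r_0\in(0,1]$ and $a>0$, depending only on $c_1,c_2$, such that
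$$G_+\le e^{-a}G\quad\text{whenever } r\le r_0\text{ and }\eta\le r_0. \tag{15}$$

Take $\Lambda=4+(6+a)/r_0$. If $r,\eta\le r_0$, then (ii) follows from (12) and (15). Otherwise, (12) and (14) bound the increment of $\Phi$ by
$$6-(6+a)r/r_0+(4+\tfrac32\Lambda)\eta.$$
This is at most $-a+C\eta$, whether $r>r_0$ or $\eta>r_0$. □

THEOREM 3.1 *Let $\phi$ be self-concordant and bounded below, let (7) hold, and let $\varepsilon\in(0,1/4]$. Every iterate of (1)-(2) with $N\ge C(\kappa^2\Delta+E_0+\log(1/\varepsilon))$ satisfies $\phi(w_N)-\min\phi\le\varepsilon$.*

Proof. At step $j$, apply Lemma 3.1 with $A=A(w_j)$ and $\eta=2\ell_j$, and then Lemma 2.2(ii). Summing and using (8), we get
$$\Phi_N-\Phi_0\le-aN+C\kappa\big(\Delta+\sqrt{N\Delta}\big)\le-aN/2+C\kappa^2\Delta.$$
By (S4), $\log\chi(w_0)^2\le C(1+\Delta)$. Lemma 2.2(i) now gives $\chi(w_N)^2\le\varepsilon$ for the stated values of $N$, and (S4) concludes the proof. □

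REMARK 3.1 The square of $\kappa$ comes from charging each step for its own change of Hessian. This is wasteful unless many short steps point in the same direction. We show next that they cannot.

**4. A bound with nearly optimal dependence on the dimension**

**4.1 The displacement estimate** For $N$ steps with a small sum $T=\sum p_j$, the triangle inequality suggests a displacement of order $\sqrt{NT}$. In fact $\sqrt N$ can be replaced by $\log(2N)$, whatever the initial matrix.

PROPOSITION 4.1 *There are $M,\tau_0>0$, depending only on $c_1,c_2$, with the following property. Let $L\ge1$ be an integer, and consider $N\le2^{L-1}$ iterations of (1)-(2) from any $w_0\in\Omega$ and $B_0\succ0$. If $T:=\sum_{j<N}p_j\le\tau_0L^{-6}$, then*
$$\|w_N-w_0\|_{w_0}\le ML\sqrt T.$$

Proof. We take $\tau_0=(100M)^{-2}$, where $M\ge6$ is chosen at the end. The constants $C$ below do not depend on $M$. We fix $L$ and argue by induction on $N$. For $N=1$, (8) and Lemma 2.1(i) give $\|s_0\|_{w_0}\le e^{\ell_0}\ell_0\le6\sqrt T$.

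Let $N\ge2$, and choose coordinates in which $A(w_0)=I$. The induction hypothesis applies to every shorter run. With (S2) and the triangle inequality, it gives the provisional bound
$$\|w_j-w_i\|\le4ML\Big(\sum_{i\le l<j}p_l\Big)^{1/2},\qquad0\le i<j\le N. \tag{16}$$
So all the iterates lie in the ball of radius $1/4$ around $w_0$. On this ball, (S1) and (S2) give
$$\tfrac12I\preceq A(z)\preceq2I,\qquad\|A(z)-A(z')\|\le6\|z-z'\|. \tag{17}$$
Put
$$q_j=\langle y_j,s_j\rangle,\qquad \gamma_j=\|g_j\|_{B_j^{-1}}^{-2},\qquad u_j=s_j/\sqrt{q_j},\qquad v_j=y_j/\sqrt{q_j}.$$
By (9) and (17), $(1-c_2)p_j\le q_j\le8p_j$ and $\|u_j\|^2,\|v_j\|^2\le2$. In this notation,
$$B_{j+1}=B_j-\gamma_jg_jg_j^T+v_jv_j^T,\qquad(B_j-\gamma_jg_jg_j^T)s_j=0. \tag{18}$$
For an interval $\mathcal I$ of indices, write $q(\mathcal I)=\sum_{\mathcal I}q_j$ and $\gamma(\mathcal I)=\sum_{\mathcal I}\gamma_j$. Call $\mathcal I$ *light* if $q(\mathcal I)\gamma(\mathcal I)\le1/4$.

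*Step 1: approximate conjugacy on a light interval.* Let $\mathcal I$ be light, with first element $i$. For $j\in\mathcal I$ set $X_j=\sum_{i\le l<j}\langle v_l,s_j\rangle^2$. Sum (18) from $i$ to $j-1$ and evaluate the resulting quadratic form at $s_j$. Since $B_i\succeq0$ and $\langle B_js_j,s_j\rangle=\gamma_j\langle g_j,s_j\rangle^2$, we obtain
$$X_j\le\sum_{i\le l\le j}\gamma_l\langle g_l,s_j\rangle^2.$$
On the other hand, $\langle g_l,s_j\rangle=-p_j-\sum_{l\le m<j}\sqrt{q_m}\langle v_m,s_j\rangle$, and the square of this is at most $2p_j^2+2q(\mathcal I)X_j$. Thus $X_j\le2\gamma(\mathcal I)p_j^2+X_j/2$, and
$$\sum_{j\in\mathcal I}\ \sum_{i\le l<j}\langle v_l,u_j\rangle^2=\sum_{j\in\mathcal I}\frac{X_j}{q_j}\le\frac{4\gamma(\mathcal I)q(\mathcal I)}{(1-c_2)^2}\le C.$$
Let $U$ and $V$ be the matrices with columns $u_j$ and $v_j$, $j\in\mathcal I$, and let $\mathcal T$ extract the strictly upper triangular part of a square matrix. We have shown that
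$$\|\mathcal T(V^TU)\|\le C. \tag{19}$$

*Step 2: $U$ and $V$ are bounded.* We use a dyadic decomposition of Rademacher-Menshov type. The columns of $V-U$ are $(J_j-I)u_j$, where $J_j$ is the mean Hessian on $[w_j,w_{j+1}]$. With $j_h=2^h\lfloor j/2^h\rfloor$,
$$J_j-I=\big(J_j-A(w_j)\big)+\sum_{h=0}^{L-2}\big(A(w_{j_h})-A(w_{j_{h+1}})\big). \tag{20}$$
The term of level $h$ equals a fixed matrix $P_Q$ on each dyadic interval $Q$ of length $2^h$. This matrix is either zero or the increment of the Hessian across the preceding interval of the same length. By (16) and (17), $\sum_Q\|P_Q\|^2\le(24ML)^2T$. If $\xi_Q$ is the restriction of a coefficient vector $\xi$ to $Q\cap\mathcal I$, then
$$\Big\|\sum_QP_QU\xi_Q\Big\|\le\|U\|\sum_Q\|P_Q\|\,\|\xi_Q\|\le24ML\sqrt T\,\|U\|\,\|\xi\|.$$
The first term of (20) obeys the same bound, with singletons in place of the intervals $Q$. Adding the $L$ terms gives
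$$\|V-U\|\le24ML^2\sqrt T\,\|U\|\le\|U\|/(4L).$$

For matrices $X$ of order at most $2^{L-1}$, the classical estimate $\|\mathcal T(X)\|\le L\|X\|$ holds (cf. [10]). Indeed, repeated bisection writes $\mathcal T(X)$ as a sum of at most $L$ matrices, each made of submatrices of $X$ with disjoint rows and disjoint columns. Since $U^TU$ is symmetric with diagonal entries at most $2$, (19) gives
$$\|U\|^2\le2+2\|\mathcal T(V^TU)\|+2L\|V-U\|\,\|U\|\le C+\tfrac12\|U\|^2.$$
Hence $\|U\|,\|V\|\le C$.

For $j\in\mathcal I$ we have $w_{j+1}-w_i=\sum_{i\le l\le j}\sqrt{q_l}\,u_l$. So the vector with entries $\langle v_j,w_{j+1}-w_i\rangle$ is the image of $(\sqrt{q_l})_{l\in\mathcal I}$ under the matrix $V^TU-\mathcal T(V^TU)$, whose norm is at most $C$. It follows that, for every $z\in\mathbb R^n$,
$$\max_{j\in\mathcal I}\|w_{j+1}-w_i\|^2\le CT,\qquad\sum_{j\in\mathcal I}\langle v_j,w_{j+1}-z\rangle^2\le C\big(\|w_i-z\|^2+T\big). \tag{21}$$
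As $\|v_j\|^2\le2$ and $\|s_j\|^2\le CT$, (21) remains true, with a larger $C$, for an interval that becomes light or empty when its last element is removed.

*Step 3: chaining the intervals.* Split $\{0,\dots,N-1\}$ from left to right into shortest non-light intervals $\mathcal I_1,\dots,\mathcal I_m$, followed by a remainder that is light or empty. All of these satisfy (21), which settles the case $m=0$. Assume $m\ge1$. For $b\le m$ we have $\gamma(\mathcal I_b)\ge1/(32T)$. Let $z_b$ be the iterate at which $\mathcal I_b$ starts.

Fix $k\le m$, and put $d_j=w_j-z_k$ and $D_b=\|z_b-z_k\|^2/T$. By the two identities in (18),
$$\|d_{j+1}\|^2_{B_{j+1}}=\|d_j\|^2_{B_j}-\gamma_j\langle g_j,d_j\rangle^2+\langle v_j,d_{j+1}\rangle^2.$$
We sum over $j\in\mathcal I_k\cup\dots\cup\mathcal I_m$. The first $d_j$ is zero, so (21) yields
$$\sum_j\gamma_j\langle g_j,d_j\rangle^2\le\sum_j\langle v_j,d_{j+1}\rangle^2\le CT\sum_{b=k}^m(D_b+1).$$
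For $j\in\mathcal I_b$, it follows from (17), (8) and (21) that
$$\langle g_j,d_j\rangle\ge\phi(w_j)-\phi(z_k)+\tfrac14\|d_j\|^2\ge T(D_b/8-C).$$
Therefore
$$\sum_{b=k}^m\max\{D_b/8-C,0\}^2\le C\sum_{b=k}^m(D_b+1),$$
which implies $\sum_{b=k}^mD_b^2\le C(m-k+1)$. At least half of these indices $b$ satisfy $m-b\le(m-k)/2$. For one of them, then, $\|z_b-z_k\|\le C\sqrt T$.

Starting with $k=1$ and repeating this choice, we reach $m$ in at most $L$ moves. Also $\|w_N-z_m\|\le C\sqrt T$ by (21). Thus $\|w_N-w_0\|\le C_*L\sqrt T$, with $C_*$ independent of $M$. The choice $M=\max\{6,C_*\}$ closes the induction. □

**4.2 Iterations and function evaluations** Set
$$S=\kappa\log^4(2\kappa)\,(1+\Delta).$$

PROPOSITION 4.2 *Any $N$ iterations of (1)-(2) satisfy*
$$\Phi_N\le\Phi_0-aN/2+CS, \tag{22}$$
$$E_N+\tfrac12\sum_{j<N}|\log\alpha_j|\le E_0+C(N+S). \tag{23}$$

Proof. Let $L=1+\lceil\log_2\kappa\rceil$ and $\tau=\tau_1L^{-6}$, where $\tau_1\le\tau_0$ is to be chosen. Put $\vartheta=ML\sqrt\tau=M\sqrt{\tau_1}L^{-2}$.

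Split $\{0,\dots,N-1\}$ from left to right into windows. If the first unused index $i$ has $p_i>\tau$, it forms a *large* window by itself. Otherwise it starts a *small* window, namely the longest interval with at most $2^{L-1}$ elements on which $\sum p_j\le\tau$. On each window we apply Lemma 3.1 with the fixed matrix $A=A(w_i)$. At the end of the window we change this matrix by means of Lemma 2.2(ii).

For a large window, $\eta=2\ell_i$, and the error terms in $\Phi$ amount to at most $C\kappa\ell_i\le C\kappa p_i/\sqrt\tau$. All the large windows together contribute at most $C\kappa\Delta/\sqrt\tau$.

In a small window, Proposition 4.1 keeps every iterate within distance $\vartheta$ of $w_i$ in the norm $\|\cdot\|_{w_i}$. By (S2) we may take $\eta=4\vartheta$, and the final change of matrix costs at most $C\kappa\vartheta$. A small window either has $2^{L-1}\ge\kappa$ elements, or is the last window, or has a sum that exceeds $\tau$ when the next index is appended. So there are at most $N/\kappa+1+2\Delta/(c_1\tau)$ small windows. Altogether,
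$$\Phi_N\le\Phi_0-aN+C\vartheta N+C\kappa\big(\vartheta+\vartheta\Delta/\tau+\Delta/\sqrt\tau\big),$$
where $C$ does not depend on $\tau_1$. Fix $\tau_1$ so that $CM\sqrt{\tau_1}\le a/2$. Then $\vartheta/\tau$ and $1/\sqrt\tau$ are $O(L^4)$, which proves (22). The same computation with Lemma 3.1(i) proves (23). □

To count evaluations, we use the usual *bisection search* (see, e.g., [11]). It starts with the bracket $(0,\infty)$ and the trial value $\alpha=1$. A trial that leaves $\Omega$ or violates the first condition in (1) becomes the upper end of the bracket. A trial that violates only the second condition becomes the lower end. The next trial is twice the lower end while the upper end is infinite, and the midpoint otherwise.

LEMMA 4.1 *At iteration $j$, the bisection search ends after at most $C(|\log\alpha_j|+\log(2+\Delta))$ trials.*

Proof. Let $\psi(\alpha)=\phi(w_j-\alpha B_j^{-1}g_j)$, and let $[\alpha',\alpha'']$ be the interval on which $c_2\psi'(0)\le\psi'\le c_1\psi'(0)$. All its points satisfy (1), and it always lies inside the bracket.

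For $\alpha$ in this interval, put $p=\alpha|\psi'(0)|\le\Delta/c_1$ and $r=\alpha\sqrt{\psi''(\alpha)}$. By (S3), $r^2/(1+r)\le p$, so $r^2\le p(2+p)$. This means that $\alpha\psi''(\alpha)\le|\psi'(0)|(2+p)$. Integration with respect to $\log\alpha$ gives
$$\log(\alpha''/\alpha')\ge\frac{c_2-c_1}{2+\Delta/c_1}.$$
After at most $2+|\log_2\alpha_j|$ trials, either the search has ended or the bracket has the form $(t,2t)$. Each further unsuccessful trial halves the bracket, whose length cannot fall below $t\log(\alpha''/\alpha')$. □

THEOREM 4.1 *Let $\phi$ be self-concordant and bounded below, and let (7) hold (for instance with $\kappa=n$). Let $\varepsilon\in(0,1/4]$. For any $w_0\in\Omega$, any $B_0\succ0$ and any step sizes satisfying (1), the BFGS method finds a point with $\phi(w_N)-\min\phi\le\varepsilon$ in*
$$N\le C\big(\kappa\log^4(2\kappa)\,(1+\Delta)+E_0+\log(1/\varepsilon)\big) \tag{24}$$
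*iterations, where $C$ depends only on $c_1,c_2$. With the bisection search, the number of evaluations of $\phi$ and $\nabla\phi$ is at most a constant times $\log(2+\Delta)$ times the right-hand side of (24).*

Proof. Lemma 2.2(i), (S4) and (22) give $\log\chi(w_N)^2\le C(S+E_0)-aN/2$. By (S4), this implies (24). For the evaluations, sum Lemma 4.1 over $j$ and use (23) with $E_N\ge0$. □

**4.3 A lower bound** Call a sequence a *span sequence* if $w_j\in w_0+\operatorname{span}\{g_0,\dots,g_{j-1}\}$ for all $j$. BFGS produces such a sequence when $B_0$ is a multiple of $I$, since by (18) the range of $B_j-B_0$ lies in $\operatorname{span}\{g_0,\dots,g_j\}$. The next example combines the classical tridiagonal construction [12, §2.1] with two barriers, which hide its bad conditioning at the starting point.

PROPOSITION 4.3 *For every $n\ge3$ there are a self-concordant function $\phi$ of $n$ variables and a point $w_0$ with $\Delta=O(\log n)$ and $E(2n^2I;A(w_0))\le3$, such that every span sequence starting at $w_0$ satisfies*
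$$\phi(w_j)-\min\phi>10^{-4}n^{-6}\qquad\text{for } j\le n-2.$$

Proof. Write $w=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. Let $Q$ be tridiagonal with diagonal entries $2$ and off-diagonal entries $-1$. Put $P_1=t^2-\|u\|^2$ and $P_2=t-\langle Qu,u\rangle$. On the set where $t,P_1,P_2>0$, define
$$\phi(u,t)=-\log P_1-\log P_2+\frac{2t-u_1}{2n^2}.$$
This is a sum of two standard self-concordant barriers and a linear function.

Take $w_0=(0,1/n)$. Since $\phi\ge-3\log t+t/(2n^2)$, we have $\Delta=O(\log n)$. The matrix $A(w_0)$ is block diagonal, with blocks $2n^2I+2nQ$ and $3n^2$. Hence
$$E(2n^2I;A(w_0))\le\tfrac n2\log(1+4/n)+\tfrac12\log\tfrac32\le3.$$
By induction, the $u$-part of $w_j$ is supported on the first $j$ coordinates. In particular, its last coordinate vanishes for $j\le n-2$.

At the minimizer $w^*=(u,t)$, with $\omega=P_2/P_1$,
$$(Q+\omega I)u=\frac{P_2}{4n^2}\,e_1,\qquad\frac{2t}{P_1}+\frac1{P_2}=\frac1{n^2}.$$
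The second equation gives $P_2>n^2$ and $P_1>2tn^2$, so $\omega\le n^{-2}$. Write $2+\omega=2\cosh b$, where $0<b\le1/n$. The first equation then gives
$$u_{n-1}=\frac{P_2}{4n^2}\,\frac{\sinh b}{\sinh nb}\ge\frac1{8n}.$$
The relation $\langle\nabla\phi(w^*),w^*\rangle=0$ gives $(2t-u_1)/(2n^2)\le3$, whence $t\le6n^2$.

If $\|h\|_{w^*}<1$, both points $w^*\pm h$ lie in the cone $\{\|u\|<t\}$, so the $u$-part of $h$ has norm less than $t$. Thus $\|w_j-w^*\|_{w^*}\ge u_{n-1}/t\ge1/(48n^3)$ for $j\le n-2$. The claim follows from (S3). □

REMARK 4.1 In this example $\Delta$, $E_0$ and $\log(1/\varepsilon)$ are all $O(\log n)$. So, over all self-concordant functions, the factor $n\log^4(2n)$ in (24) cannot be replaced by $o(n/\log n)$ for any method that generates span sequences. We do not know the best power of the logarithm, nor the best dependence on $\Delta$ when $\Delta$ is large.

**5. Application: the total cost of the hybrid algorithm** We now minimize $\langle c,\cdot\rangle$ over the closure of a bounded open convex set $\Omega$. After scaling, $\|c\|=1$ and $\operatorname{diam}\Omega\le1$. Suppose that $\Omega$ contains a ball of radius $\varrho$.

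Let $F$ be a self-concordant barrier for $\Omega$ with parameter $\nu\ge1$, and let $\kappa$ satisfy (7) for $F$. We use two standard properties [12, §4.2]: for $w,z\in\Omega$,
$$b:=\langle\nabla F(w),z-w\rangle<\nu,\qquad F(z)\ge F(w)-\nu\log(1-b/\nu). \tag{25}$$
We start from a point $x^0\in\Omega$ with $F(x^0)\le\min F+1$. Such a point can itself be found by BFGS, at the cost given by Theorem 4.1.

Fix $\sigma\in(0,1)$ and $\theta\in[\nu^{-1/2},1]$, and choose
$$\varepsilon_k=(1+\theta)^{-k},\qquad f_k=\langle c,\cdot\rangle+\varepsilon_kF,\qquad\lambda_k=1/\varepsilon_k,\qquad\delta_k=\varepsilon_k^3.$$
Put $F_k=f_k/\varepsilon_k$ and $\phi_k(w)=F_k(w)+\frac12\|w-x^k\|^2$. The function $\phi_k$ is self-concordant and satisfies (7), and its Hessian does not depend on $k$. Outer iteration $k$ is carried out as follows.

- **Inner loop.** Apply (1)-(2) to $\phi_k$, starting from $w^{k-1}$ and the matrix left by the previous inner loop. For $k=0$, start from $w^{-1}=x^0$ and $I$. Stop at the first iterate $w=:w^k$ for which one of the following holds:
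$$\|\nabla\phi_k(w)\|^2\le\sigma^2\big(\|w-x^k\|^2+\|\nabla F_k(w)\|^2\big), \tag{26}$$
$$\|\nabla\phi_k(w)\|\le\zeta_k:=\sigma\varrho\,\varepsilon_k^2/(12\nu). \tag{27}$$
- **Projection.** If (26) holds, put $z^k=x^k+\rho_k(w^k-x^k)$ and $g^k=\rho_k\nabla f_k(w^k)$. Otherwise put $z^k=x^k$ and $g^k=0$. Compute $x^{k+1}$ as in §1.

Test (26) is (4) written in the variable $w$. Some safeguard such as (27) is needed: if $x^k$ happens to minimize $f_k$, then (26) holds only at $w=x^k$. From now on, $C$ may also depend on $\sigma,R_1,R_2$.

LEMMA 5.1 *Every inner loop is finite, and the sequences above satisfy (3)-(5). Moreover:*

(*i*) *$\|x^k-w\|\le C$ for all $w\in\Omega$, and $\|\nabla F_k(w^k)\|\le C$.*

(*ii*) *$\Delta_k:=\phi_k(w^{k-1})-\min\phi_k\le C(1+\nu\theta^2)$.*

(*iii*) *$\|\nabla^2\phi_k(z)\|\le Ce^{4\Delta_k}(\nu/(\varrho\varepsilon_k))^2$ whenever $\phi_k(z)\le\phi_k(w^{k-1})$.*

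Proof. By Theorem 4.1 and strong convexity, the inner iterates converge to the minimizer of $\phi_k$. So (27) is eventually met.

We next bound the Hessian of $F$. Let $w,z\in\Omega$ and $r=\|z-w\|_{\nabla^2F(w)}$. Apply (S3) to $w$ and the midpoint of $[w,z]$, and (25) at the midpoint. This gives
$$r-2\le r^2/(2+r)\le2\nu+\|\nabla F(w)\|.$$
Letting $z$ range over a ball of radius $\varrho$, we obtain
$$\|\nabla^2F(w)\|^{1/2}\le(2+2\nu+\|\nabla F(w)\|)/\varrho. \tag{28}$$

If (26) holds, then (3) and (4) are immediate. If it fails, (27) shows that both $\|w^k-x^k\|$ and $\|\nabla F_k(w^k)\|$ are at most $\zeta_k/\sigma$. By (28), $\|x^k-w^k\|_{\nabla^2F(w^k)}\le\varepsilon_k/2$. Then (S2) and convexity give $x^k\in\Omega$ and
$$F_k(x^k)-\min F_k\le\zeta_k/\sigma+\varepsilon_k^2/4\le\varepsilon_k^2.$$
Hence $0\in\partial_{\delta_k}f_k(x^k)$, and (3) and (4) hold in this case too.

(i) Write $G=\nabla F_k(w^k)$ and $d=x^k-w^k$. Under (26),
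$$2\langle G,d\rangle\ge(1-\sigma^2)(\|G\|^2+\|d\|^2).$$
Therefore $\|G\|\le C\|d\|$ and $\langle G,d\rangle\ge(1-\sigma^2)\|G\|\,\|d\|$. If $G\ne0$, (5) gives
$$\|x^{k+1}-w^k\|^2=\|d\|^2-\rho_k(2-\rho_k)\frac{\langle G,d\rangle^2}{\|G\|^2}\le q^2\|d\|^2,$$
where $q^2=1-R_1(2-R_2)(1-\sigma^2)^2<1$. Thus $\operatorname{dist}(x^{k+1},\Omega)\le q(\operatorname{dist}(x^k,\Omega)+1)$. In all the other cases $x^{k+1}=x^k$ and $\|G\|\le1$. Both claims follow.

(ii) Clearly $\Delta_0\le2$. For $z\in\Omega$, put $b=\langle\nabla F(w^k),z-w^k\rangle$. Since $c/\varepsilon_{k+1}=(1+\theta)(G-\nabla F(w^k))$, part (i) and (25) give
$$F_{k+1}(w^k)-F_{k+1}(z)\le C+(1+\theta)b+\nu\log(1-b/\nu)\le C+\nu\big(\theta-\log(1+\theta)\big).$$
The last term is at most $\nu\theta^2/2$. By (i), the quadratic term of $\phi_{k+1}$ is bounded on $\Omega$.

(iii) At the minimizer $w^*$ of $\phi_k$, (i) gives $\|\nabla F(w^*)\|\le C/\varepsilon_k$, so (28) applies. By Lemma 2.1(ii) for $\phi_k$, $\ell(w^*,z)\le2\Delta_k+1$. Now use Lemma 2.1(i). □

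THEOREM 5.1 *Under the assumptions of this section, for every $K\ge0$ the point $w^K\in\Omega$ satisfies*
$$\langle c,w^K\rangle-\inf_\Omega\langle c,\cdot\rangle\le(\nu+C)\varepsilon_K.$$
*The total number of BFGS iterations in the outer iterations $0,\dots,K$ is at most*
$$Cn\log\frac\nu\varrho+C(K+1)\Big[\kappa\log^4(2\kappa)\,(1+\nu\theta^2)+\log\frac\nu{\varrho\varepsilon_K}\Big]. \tag{29}$$
*With the bisection search, the total number of evaluations of $F$ and $\nabla F$ is at most $C\log(2\nu)$ times (29).*

Proof. For $z\in\Omega$, Lemma 5.1(i) and (25) give
$$\langle c,w^K-z\rangle/\varepsilon_K=\langle\nabla F_K(w^K),w^K-z\rangle+\langle\nabla F(w^K),z-w^K\rangle\le C+\nu.$$

Let $N_k$ be the length of the $k$-th inner loop, let $N=\sum_{k\le K}N_k$, and let $Y$ be the bracket in (29). Denote by $E^k$ the value of $E$ at the start of the $k$-th loop. Since the Hessian of $\phi_k$ does not depend on $k$, the value at the end of that loop is $E^{k+1}$. Lemma 5.1(iii) and $\Delta_0\le2$ give $E^0\le Cn\log(\nu/\varrho)$.

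By Lemma 5.1, all the Hessians along the inner steps have norm at most some $R\ge1$ with $\log R\le CY$. Each update (2) increases $\|B\|$ by at most $R$. Hence $\|A+B\|\le(N+2)R$ at every inner iterate.

Suppose that $N_k\ge1$. After $N_k-1$ steps, (27) still fails. At that moment the first term of $\Phi$ is therefore at least $\log(\zeta_k^2/((N+2)R))$. At the start of the loop it is at most $C(1+\Delta_k)$, by (S4). Apply (22) to the first $N_k-1$ steps and (23) to the last one. This gives
$$\tfrac a2N_k\le\Lambda(E^k-E^{k+1})+CY+\log(N+2),$$
which also holds when $N_k=0$. Summing over $k$,
$$N\le CE^0+C(K+1)\big(Y+\log(N+2)\big).$$

Use $\log(N+2)\le(N+2)/t+\log t$ with $t=2C(K+1)$. Since $1/\varepsilon_K\ge\theta(K+1)$, we have $\log(K+1)\le\log(\nu/\varepsilon_K)\le Y$, and (29) follows. Finally, sum (23) over the loops and apply Lemma 4.1, noting that $\Delta_k\le C\nu$. This bounds the number of evaluations. □

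EXAMPLE 5.1 *Linear programming.* Let $\Omega$ be the interior of a polytope with $m$ inequalities and let $F$ be its logarithmic barrier, so that $\nu=m$ and $\kappa=\sqrt n$. For a target accuracy $\varepsilon\in(0,1/4]$, put $\mathcal L=\log(m/(\varrho\varepsilon))$. If the barrier parameter is halved at each outer iteration ($\theta=1$), the total number of BFGS iterations is
$$O\big(m\sqrt n\,\log^4(2n)\,\mathcal L+\mathcal L^2\big).$$
With $\theta=m^{-1/2}$, it is
$$O\big(\sqrt{mn}\,\log^4(2n)\,\mathcal L+\sqrt m\,\mathcal L^2\big).$$
When (2) is applied in its inverse form, each iteration costs $O(n^2)$ operations besides the line search. □

REMARK 5.1 Up to logarithmic factors, the leading term of the last bound is the one obtained in [18] with a specially designed update. Here it is attained by the ordinary BFGS method, and (29) also covers long steps and arbitrary self-concordant barriers. We do not claim a faster algorithm for linear programming: cutting plane methods, for example, need fewer oracle calls when $m\gg n$ [7].
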